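\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\bar H}
\newcommand{\bb}{\bar\beta}
\newcommand{\db}{\dot{\bar\beta}}
\newcommand{\cM}{\mathcal M}
\newcommand{\bX}{\mathbf X}
\newcommand{\I}{\mathcal I}

\title{One peak and one valley: an analytic theory of $P$-value histogram flattening in tensor-decomposition-based unsupervised feature extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:} Tensor-decomposition-based unsupervised feature extraction estimates the null standard deviation $\sigma_0$ of its gene scores by flattening the histogram of the unselected $P$-values. Taguchi and Turki showed by interval arithmetic that the limiting objective has one peak and one valley. Their theorem covers $K=100$ bins, Benjamini--Hochberg level $\alpha=0.01$, background fractions $\pi_0\in[0.1,0.99]$ and candidates between $0.05\sigma_0$ and $20\sigma_0$.

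\noindent\textbf{Results:} We prove this shape without a computer for every $K\ge100$, every $\alpha\le1/K$, every $\pi_0\in(0,1]$ and all positive candidates. The relative bias of the valley is at most $\min\{2\alpha(1-\pi_0),0.4/K\}\log K$, and the order $(\log K)/K$ is attained. For fixed small $\alpha$ and growing $K$, in contrast, the number of valleys is unbounded. The maximum-drop rule finds the valley on a search interval computed from the data. For $\pi_0<1$ the limiting false discovery rate is at most $1.003\alpha$, and it is at most $\alpha$ if $\pi_0\le0.95$. Under quantitative conditions on the scores of the $N$ genes, the sampling error has exact order $N^{-1/3}$, with Chernoff's limit law. We also obtain normality of the background scores without spike or gap assumptions.

\noindent\textbf{Conclusions:} For well-separated signals, flattening is justified on an infinite family of settings, from the choice of the search interval to the error rate of the final gene list.
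\end{abstract}

\section{Background}
In tensor-decomposition-based unsupervised feature extraction (TD-based UFE) \cite{Taguchi2024}, the entries of one gene singular vector serve as test statistics. They are converted to $P$-values under a normal null law and passed to the Benjamini--Hochberg (BH) procedure \cite{BH}. The scale of the null law is tuned until the $P$-values left unselected look uniform \cite{TT22}.

The only theory of this tuning known to us is that of Taguchi and Turki \cite{TT}. Their Theorem~4 derives normal background scores from a model with a dominant, isolated singular value. Their Theorem~11, on which the justification of flattening rests, determines the shape of the limiting objective at $(K,\alpha)=(100,0.01)$ by checking about half a million parameter boxes. They leave open other values of $K$ and $\alpha$, the range $\pi_0>0.99$, a search interval that does not refer to $\sigma_0$, a rate of convergence, and control of the false discovery rate (FDR).

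Other estimators of an empirical null are studied in \cite{Efron,JinCai,KG}, and BH with an estimated null in \cite{RV}. Those results do not cover flattening, where the BH selection is recomputed inside the objective. Entrywise limit theorems for separated spikes can be found in, for example, \cite{FYZ,CK}.

The contributions of this paper are the following.
\begin{enumerate}
\item Our main result is an analytic proof of the shape theorem for all $K\ge100$, $\alpha\le1/K$ and $\pi_0\in(0,1]$, on the whole half-line, with an explicit bias bound of sharp order in $K$ (Theorem~\ref{thm:shape}). Some restriction linking $\alpha$ to $K$ is necessary (Proposition~\ref{prop:many}).
\item We give a search interval computed from the scores, and bound the limiting FDR of the complete procedure (Theorem~\ref{thm:drop}).
\item We find the limit law of the estimator (Theorem~\ref{thm:cube}). Its rate is $N^{-1/3}$, although the simulations in \cite{TT} suggested $N^{-1/2}$.
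\item We remove the spike, gap, mixing and noise-norm assumptions from the normality statement of \cite[Theorem~4]{TT}, when genes greatly outnumber columns or the noise is Gaussian with equal variances (Theorem~\ref{thm:model}).
\end{enumerate}

\subsection{What is to be shown}
Three things are needed: (G1) the background scores are normal and the signal scores are large; (G2) the limiting objective then has a single valley, close to $\sigma_0$; (G3) the rule applied to the data finds that valley with a known error. Section~\ref{sec:normal} treats (G1), Section~\ref{sec:limit} treats (G2), and Sections~\ref{sec:drop} and \ref{sec:cube} treat (G3).

For (G2) we separate the first bin, on which BH acts, from the other bins, and prove a differential inequality for each part. Together they show that every critical point with $(\sigma/\sigma_0)^2\le0.4$ is a strict maximum, and every later one a strict minimum. There is thus room for only one of each.

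\section{Methods}
\subsection{Statistical model}
The gene-mode unfolding of the data tensor is
\begin{equation}\label{eq:model}
\bX=M^{-1/2}a^0\mathbf 1_M^\top+\Xi+Z\in\R^{N\times M},\qquad Z_{ir}=\sqrt{d_i}\,W_{ir}.
\end{equation}
The mean expression $a^0$ and the signal $\Xi$ are deterministic. The rank of $\Xi$ is arbitrary, and its rows vanish on the set $\I_0$ of the $n_0$ background genes. The $W_{ir}$ are i.i.d.\ with mean $0$, variance $1$ and $\kappa_3=\mathbb E|W_{ir}|^3$. Let $d$ be the mean of $d_i$ over $\I_0$, and $\varepsilon_{\rm het}^2$ the mean of $(d_i/d-1)^2$ over $\I_0$.

For a unit vector $v\in\R^M$ with $\bX v\ne0$, define the scores, their null scale and the effective signals by
\[
\mathbf u=(u_i)=\frac{\bX v}{\|\bX v\|},\qquad \sigma_0=\frac{\sqrt d}{\|\bX v\|},\qquad \mu_i^{\rm eff}=\frac{((\mathbb E\bX)v)_i}{\sqrt d}.
\]
In TD-based UFE, $v$ is a right singular vector of $\bX$. Probabilistic limits are taken along data sets with $N\to\infty$ and $n_0/N\to\pi_0\in(0,1]$, with $K$ and $\alpha$ fixed. Following \cite{TT}, we use two conditions, where $H(u)=2\Phi(u)-1$.
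\begin{itemize}
\item[(N)] The empirical distribution function of $|u_i|/\sigma_0$ over $\I_0$ tends to $H$, uniformly and in probability.
\item[(S)] For each $c>0$, the number of signal genes with $|u_i|\le c\sigma_0$ is $o_P(N)$.
\end{itemize}

\subsection{The standard-deviation optimization}
Put $\Hb=1-H$. For a candidate $\sigma$, apply BH at level $\alpha$ to $P_i=\Hb(|u_i|/\sigma)$. Count the unselected $P$-values in the bins $((k-1)/K,k/K]$, and let $L_N(\sigma)$ be the standard deviation of the $K$ counts, divided by $N$. The \emph{maximum-drop rule} of \cite{TT} takes a pair $(\hat\sigma_{\max},\hat\sigma)$ maximizing $L_N(\sigma')-L_N(\sigma'')$ over $\sigma'\le\sigma''$ in a search interval.

Let $\tau=\sigma/\sigma_0$. A background $P$-value has distribution function and density
\[
F_\tau(t)=\Hb(\tau\zeta),\qquad f_\tau(t)=\tau e^{(1-\tau^2)\zeta^2/2},\qquad \zeta=\Hb^{-1}(t).
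\]
The limiting BH threshold \cite{GW} is the largest solution $t=t(\tau)\ge0$ of
\begin{equation}\label{eq:BH}
t=\alpha\{1-\pi_0+\pi_0F_\tau(t)\}.
\end{equation}
Let $m_k$ be the integral of $f_\tau$ over the part of bin $k$ above $t$, and $T=\sum_km_k$. The limiting objective is
\[
L(\tau)=\pi_0\sqrt{V(\tau)/K},\qquad V=\sum_{k=1}^K(m_k-T/K)^2 .
\]

\subsection{Numerical computations}
For $u>0$ put
\[
h=H',\qquad \eta(u)=uh(u),\qquad \lambda=\eta/\Hb,\qquad \Lambda=-\log\Hb,\qquad R=H/\eta,
\]
and let $h_0=h(0)=\sqrt{2/\pi}$. Apart from elementary arithmetic, the proofs use only the values of the normal distribution in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Numerical values, with $z_*=\Hb^{-1}(0.01)$}\label{tab}
\begin{tabular}{lll}
\toprule
$6.634<z_*^2<6.635$ & $7.449<\lambda(z_*)<7.45$ & $R(z_*)>13.28$\\
$\Hb(z_*/\sqrt{1.75})>0.05$ & $\Hb(\sqrt{0.4}\,z_*)>0.1$ & $\Hb^{-1}(0.009)<2.62$\\
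$0.814<H(\sqrt{1.75})<0.8142$ & $H(\sqrt2)>0.84$ & $H(\sqrt{2.75})>0.9027$\\
$\lambda(\sqrt3)<3.71$ & $\Lambda(\sqrt3)>2.48$ & $\max\eta=\eta(1)<0.484$\\
\multicolumn{3}{l}{$R(\sqrt{0.92})>1.37$,\quad $R(\sqrt{1.5})<1.69$,\quad $1.85<R(\sqrt{1.75})<1.851$,\quad $R(\sqrt{2.5})<2.452$}\\
\bottomrule
\end{tabular}
\end{table}

\section{Results}
\subsection{Preliminaries}
The \emph{elasticity} of a positive function $g$ is $ug'(u)/g(u)$. That of $\eta$ is $1-u^2$.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}[label=(\alph*)]
\item $\delta(u)=\lambda(u)-u^2$ is increasing, with values in $(0,1)$. For $\tau<1$, the ratio $\lambda(\tau u)/\lambda(u)$ decreases in $u$, and $\Hb(\tau u)/\Hb(u)$ increases.
\item The elasticity of $\Lambda$ is below $2$, and below $3/2$ if $u^2\le3$. That of $\eta\Lambda$ is at most $(2.5-u^2)_+$, and is negative if $u^2>2.5$.
\item $R$ is increasing and convex in $u^2$, with $R(0)=1$. Its derivative in $u^2$ is at most $R/2$, and at most $0.94$ if $u^2\le2.5$. Moreover $R(u)/u^2$ increases for $u^2\ge3$.
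\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a standard normal $g$ we have $\delta(u)=\mathbb E[u(g-u)\mid g>u]$. This is the mean of the density proportional to $e^{-v-v^2/(2u^2)}$ on $v>0$. These densities increase in likelihood-ratio order to the unit exponential, which gives the first claim. The elasticities of $\lambda$ and $\Hb$ are $1+\delta$ and $-\lambda$, which gives the others.

(b) The elasticity of $\Lambda$ is $\lambda/\Lambda$. Its reciprocal $\int_0^1\lambda(au)/(a\lambda(u))\,da$ is decreasing and exceeds $1/2$, by (a). At $u=\sqrt3$ it exceeds $2/3$.

(c) Use $R(u)=\int_0^1e^{u^2(1-a^2)/2}da$ and $dR/d(u^2)=\{1+(u^2-1)R\}/(2u^2)$.
\end{proof}

\subsection{Normality and separation for a given data set}\label{sec:normal}
Let $\hat a$ be the restriction of $a^0$ to $\I_0$, normalized to unit length ($\hat a=0$ if the restriction vanishes). Let $\mathbf u_0$ be the restriction of $\mathbf u$ to $\I_0$, and put
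\[
\Pi=I-\hat a\hat a^\top,\qquad \chi=\frac{|\langle\mathbf u_0,\hat a\rangle|}{\|\Pi\mathbf u_0\|},\qquad \bar\varepsilon_{\rm con}^2=\frac1{n_0}\sum_{i\in\I_0}(\mu_i^{\rm eff})^2 .
\]

\begin{theorem}\label{thm:model}
\begin{enumerate}[label=(\roman*)]
\item Let $v$ depend on the data in any way, and let $G$ be the empirical distribution function in (N). With an absolute constant $C$,
\[
\sup|G-H|\le C\bigl(\kappa_3\|v\|_3^3+\varepsilon_{\rm het}^2+\bar\varepsilon_{\rm con}^2\bigr)+O_P\bigl(\sqrt{M/n_0}\bigr).
\]
The term with $\kappa_3$ is absent for Gaussian noise. Condition (S) holds if $M=o(N)$, the mean of $d_i/d$ over all genes is bounded, and for each $c$ only $o_P(N)$ signal genes have $|\mu_i^{\rm eff}|\le c$.
\item Let the noise be Gaussian with $d_i=d$ on $\I_0$, let $v$ be a function of $\bX^\top\bX$, and suppose $\Pi\mathbf u_0\ne0$ almost surely. For arbitrary $M$, on an enlarged probability space,
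\begin{equation}\label{eq:rep}
u_i/\tilde\sigma_0=g_i+\Psi\hat a_i\qquad(i\in\I_0),
\end{equation}
where the $g_i$ are i.i.d.\ $N(0,1)$, $\Psi=O_P(1+\sqrt{n_0}\,\chi)$ and $\tilde\sigma_0=\|\Pi\mathbf u_0\|/\|\Pi g\|$. In particular (N) holds with scale $\tilde\sigma_0$ if $\chi\to0$ in probability.
\end{enumerate}
\end{theorem}
The corresponding bound in \cite[Theorem~4]{TT} contains $\varepsilon_{\rm het}^{2/3}$, the largest background $|\mu_i^{\rm eff}|$, and cube roots of spike and gap parameters. The tools here are standard. Uniformity over directions is used in the same way in projection pursuit \cite{BKN}, and (ii) adapts the rotation argument of \cite[Proposition~3]{TT} to uncentred data. Part (ii) applies to the component chosen by TD-based UFE, because the sample-side singular vectors and the absolute core entries are functions of $\bX^\top\bX$.

\begin{proof}
(i) We use the Vapnik--Chervonenkis inequality: for $n$ independent vectors in $\R^M$, the largest deviation of the empirical measure from its expectation over half-spaces has mean at most $C\sqrt{M/n}$. It follows from symmetrization and the entropy bound \cite[Sections~2.2, 2.3 and 2.6]{VW}, which do not need identical distributions. It therefore suffices to evaluate $\mathbb EG$ for each deterministic $v$.

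Write $b_i=d_i/d-1$. By the Berry--Esseen inequality, $\Pr(u_i/\sigma_0\le c)$ is within $\kappa_3\|v\|_3^3$ of
\[
\Phi\Bigl(\frac{c-\mu_i^{\rm eff}}{\sqrt{1+b_i}}\Bigr)=\Phi(c)-\mu_i^{\rm eff}\Phi'(c)-\tfrac12b_ic\,\Phi'(c)+O\bigl((\mu_i^{\rm eff})^2+b_i^2\bigr).
\]
The remainder is uniform in $c$, by Taylor's theorem if $|b_i|\le1/2$ and trivially otherwise. The term linear in $\mu_i^{\rm eff}$ cancels between $c$ and $-c$. The term linear in $b_i$ sums to zero over $\I_0$. This proves the bound.

By the same uniform inequality and Chebyshev's inequality, the fraction of genes with $|(Zv)_i|>c'\sqrt d$ is at most $C/c'^2+o_P(1)$. Letting $c'\to\infty$ gives (S).

(ii) Apply to the background rows an orthogonal map that fixes $\hat a$. This preserves the law of $\bX$ and the matrix $\bX^\top\bX$, and it acts on $\mathbf u_0$ by the same map. Hence the direction of $\Pi\mathbf u_0$ is uniform in $\hat a^\perp$. Multiply that direction by an independent chi variable and add an independent standard normal multiple of $\hat a$, to obtain a standard normal vector $g$. Then \eqref{eq:rep} holds with $\Psi=\langle\mathbf u_0,\hat a\rangle/\tilde\sigma_0-\langle g,\hat a\rangle$. If $\chi\to0$, the mean square of the shifts $\Psi\hat a_i$ tends to zero, which gives (N).
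\end{proof}

\subsection{The limiting objective and the uniqueness of its valley}\label{sec:limit}
\begin{theorem}\label{thm:shape}
Let $K\ge100$, $0<\alpha\le1/K$ and $0<\pi_0\le1$.
\begin{enumerate}[label=(\roman*)]
\item There are $\tau_{\max}\in(0,\sqrt{0.4})$ and $\tau^*\in(0.985,1]$ such that $L$ is strictly increasing on $(0,\tau_{\max}]$, strictly decreasing on $[\tau_{\max},\tau^*]$ and strictly increasing on $[\tau^*,\infty)$. There is no other critical point. If $\pi_0=1$ then $\tau^*=1$. Otherwise $\tau^*<1$ and $V''(\tau^*)>0$.
\item The bias satisfies $1-\tau^*\le\min\{2\alpha(1-\pi_0),\,0.4/K\}\log K$.
\item If $\alpha=1/K$ and $\pi_0\in(0,1)$ is fixed, then $1-\tau^*\sim\pi_0(1-\pi_0)(\log K)/K$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

The hypotheses of the theorem are in force until Section~\ref{sec:many}. A dot denotes $d/d\log\tau$. Put
\begin{gather*}
z_k=\Hb^{-1}(k/K),\quad z=z_1\ge z_*,\quad \kappa=H(z)=1-1/K,\quad w=\Hb^{-1}(t)>z,\\
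s=\tau^2,\quad r=\frac s{1-s},\quad x=\tau z,\quad y=\tau w,\quad X=x^2,\quad Y=y^2,\quad \Delta=Y-X.
\end{gather*}
Note that $\lambda(z)=K\eta(z)=(K-1)/R(z)$. By Lemma~\ref{lem:gauss}(c),
\begin{equation}\label{eq:Rz}
R(z)\ge13.28\,z^2/z_*^2>2z^2 .
\end{equation}
Since $t<1/K$, we have $T=H(y)$, and the bin masses are
\[
m:=m_1=H(y)-H(x),\qquad \beta_k:=m_k=H(\tau z_{k-1})-H(\tau z_k)\quad(k\ge2).
\]
The mean of $\beta_2,\dots,\beta_K$ is $\bb=H(x)/(K-1)$, and $\db=\bb/R(x)$. The decomposition behind the proof is
\begin{equation}\label{eq:split}
V=A+\kappa\rho^2,\qquad A=\sum_{k\ge2}(\beta_k-\bb)^2,\qquad \rho=m-\bb=H(y)-H(x)/\kappa .
\end{equation}
The term $A$ depends on neither $\alpha$ nor $\pi_0$.

\subsubsection{The first bin}
At a positive solution of \eqref{eq:BH}, the slope of the right side is
\[
c=\alpha\pi_0\frac{\eta(y)}{\eta(w)}=p\,\frac{\lambda(y)}{\lambda(w)},\qquad p=\frac{\pi_0\Hb(y)}{1-\pi_0H(y)}\le1 .
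\]
Thus $c<1$ for $\tau<1$, and $c\le\alpha$ for $\tau\ge1$. If $\pi_0<1$ or $\tau<1$, the right side of \eqref{eq:BH} exceeds $t$ for small $t>0$. There is then exactly one positive solution, and it is smooth in $\tau$. If $\pi_0=1$, then $t=0$ for $\tau\ge1$. In that case $t\to0$ as $\tau\uparrow1$, since every limit point solves $t=\alpha t$. Differentiating \eqref{eq:BH} where $t>0$ gives
\[
\gamma:=\dot y/y=1/(1-c)>1,\qquad \dot T=\gamma\eta(y),\qquad \dot t<0 .
\]
Write $\Gamma=\gamma-1$ and $\Theta=(1-X)\dot\rho-\ddot\rho$. Define $\ell$ and $\ell_0$ by $\dot m=-\ell m$ and $\eta(x)-\eta(y)=\ell_0m$. Then $1+\ell_0$ is the mean of $u^2$ on $[x,y]$ under the weight $h$, and
\begin{equation}\label{eq:ell}
\Gamma\eta(y)=(\ell_0-\ell)m>0 .
\end{equation}

\begin{lemma}\label{lem:first}
Let $\tau<1$.
\begin{enumerate}[label=(\alph*)]
\item $\gamma\le\Lambda(y)/\Lambda(x)$, and $\dot m\le\int_x^y(2.5-u^2)_+(u/x)^{3/2}h(u)\,du$.
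\item $\Delta-\Gamma(2.75-Y)_+\le\Theta/(\gamma\eta(y))\le\Delta+2\Gamma(Y-1)$.
\item If $\rho\le0$, then $\kappa\rho\dot\rho\le\kappa(\bb-m)(\db+\lambda(x)m)\le\lambda(x)/(4K(K-1))$.
\item If $Y\le2.75$, then $\gamma\le1.9$, $\Gamma\le3\Delta/(4X)$ and
\[
\Theta\ge\gamma\bigl(1.34\,m-\max\{2.75-Y,\,1.38\}\,(\dot m)_+\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:BH} and convexity of the exponential,
\[
e^{\Lambda(w)-\Lambda(z)}\ge\alpha/t=1+p(e^{\Lambda(y)}-1)\ge e^{p\Lambda(y)} .
\]
Lemma~\ref{lem:gauss}(a) now gives
\[
\Lambda(y)-\Lambda(x)=\int_z^w\lambda(\tau u)\frac{du}u\ge\frac{\lambda(y)}{\lambda(w)}\{\Lambda(w)-\Lambda(z)\}\ge c\Lambda(y),
\]
which is the first claim. Hence $\dot m\le\{\eta(y)\Lambda(y)-\eta(x)\Lambda(x)\}/\Lambda(x)$, and Lemma~\ref{lem:gauss}(b) gives the second.

(b) We have $\dot c/c=\gamma(1-Y)-\Gamma(1-w^2)=1+\xi$, where $\xi=w^2(c-s)/(1-c)$. Therefore $\dot\gamma/\gamma=\Gamma(1+\xi)$ and
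\[
\Theta=(1-X)\dot T-\ddot T=\gamma\eta(y)\{\Delta-\Gamma(2+\xi-Y)\}.
\]
The quantity $\xi$ increases with $c\in[0,\lambda(y)/\lambda(w)]$, so
\[
-Y\le\xi\le\frac{w^2\{\delta(y)-s\delta(w)\}}{(1-s)w^2+\delta(w)-\delta(y)}\le\delta(y).
\]
Finally $\delta(y)<0.75$ for $Y\le3$, and $\delta(y)<1$ always.

(c) Since $\lambda$ increases, $\dot m\ge\lambda(y)\Hb(y)-\lambda(x)\Hb(x)\ge-\lambda(x)m$. This gives the first inequality. For the second, maximize over $m$ and use $\lambda(x)\bb+\db=\lambda(x)/(K-1)$.

(d) Here $c\le3.5/7.449$, and $\gamma\le(Y/X)^{3/4}$ by (a). The first two claims follow. For $u\le y$ we have $\eta(y)/\eta(u)\ge\sqrt{2.75}\,e^{-0.875}>0.69$, so
\[
\Delta\eta(y)=\int_x^y2u^2\frac{\eta(y)}{\eta(u)}h(u)\,du\ge1.38(1+\ell_0)m .
\]
By (b) and \eqref{eq:ell},
\begin{equation}\label{eq:Theta}
\Theta/\gamma\ge\Delta\eta(y)-(2.75-Y)(\ell_0-\ell)m .
\end{equation}
If $\ell_0\ge0$, use $2.75-Y\le1.75-\ell_0$ and $1.38-0.37\ell_0+\ell_0^2>1.34$. If $\ell_0<0$, then $\ell<\ell_0$, and the right side of \eqref{eq:Theta} is at least $m\{1.38-1.38|\ell_0|-(2.75-Y)(|\ell|-|\ell_0|)\}$. In both cases the claim follows.
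\end{proof}

\subsubsection{The other bins}
\begin{lemma}\label{lem:rest}
\begin{enumerate}[label=(\alph*)]
\item $A=s(1-s)^2\cM(s)$, where $\cM$ is the Laplace transform of a positive measure on $[0,z^2]$. Moreover $4K\cM(1)\ge1.37$, and $4K\cM(1)\to2$ as $K\to\infty$.
\item $\dot A>0$ if $\tau>1$ or $X\le0.92$.
\item Let $X\le2.5$, and let $\nu,j\ge0$ satisfy $(X+j)(X-0.92)_+/(2X)+0.94\nu\le1$. Then
\[
\ddot A\le(1-X+\mu)\dot A-2\nu A,\qquad\text{where }\mu=1-2r+\nu R(x)+j .
\]
\item For $\tau<1$ we have $\sqrt A\ge\bb\{R(z)\log2/R(x)-1\}$ and $\dot A/2\le0.0405\,\eta(x)^2$.
\item If $X\ge1.75$ and $s\le0.4$, then $\dot A/2<-\lambda(x)/(4K(K-1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $2\le k<K$, the difference $e_k=\beta_k-\beta_{k+1}$ is the integral over bin $k$ of $f_\tau(\cdot)-f_\tau(\cdot+1/K)$. Since $\partial_\zeta f_\tau=\tau(1-s)\zeta e^{(1-s)\zeta^2/2}$,
\begin{equation}\label{eq:ek}
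e_k=\tau(1-s)\int_0^ze^{-s\zeta^2/2}\,\omega_k(d\zeta)
\end{equation}
for a positive measure $\omega_k$ independent of $\tau$. Now $(K-1)A=\sum_{2\le i<k}(\beta_i-\beta_k)^2$ is a quadratic form in the $e_k$ with positive coefficients. This gives the representation, and
\begin{equation}\label{eq:Adot}
\dot A/2=-s(1-s)\{(3s-1)\cM+s(1-s)|\cM'|\}.
\end{equation}
Expanding $f_\tau$ at $s=1$ gives $4K\cM(1)=\kappa v_K$, where $v_K$ is the variance over bins $2,\dots,K$ of the bin averages of $\zeta^2$. The variance of $\zeta^2$ on the union of these bins is $2-(z^2+1)/R(z)-R(z)^{-2}$. Within one bin $\zeta^2$ varies by at most $2\log2$, because $d\Lambda/d(u^2)\ge1/2$, and these variations add up to $z^2$. The mean within-bin variance is thus at most $z^2\log2/(2(K-1))\le\log2/(2R(z))$. By \eqref{eq:Rz}, $v_K\ge1.39$. Also $v_K\to2$.

(b) Put $P_k=H(z_k)/H(z)$, $Q_k=\eta(\tau z_k)/\eta(x)$ and $\epsilon_k=X-sz_k^2>0$. Then $\sum_{i=2}^k(\beta_i-\bb)=P_kH(x)-H(\tau z_k)$. Summation by parts gives
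\begin{equation}\label{eq:parts}
J:=\frac{\dot A}{2\eta(x)}=\sum_{k=2}^{K-1}e_k(P_k-Q_k),\qquad
\frac A{\eta(x)}=\sum_{k=2}^{K-1}e_k\{P_kR(x)-Q_kR(\tau z_k)\}.
\end{equation}
If $\tau>1$, then $e_k<0$ and $P_k/Q_k=e^{-(s-1)(z^2-z_k^2)/2}R(z_k)/R(z)<1$, so $J>0$.

The function $H(u)/u=h_0\int_0^1e^{-a^2u^2/2}da$ is log-convex in $u^2$. At $z^2$ its logarithm has slope $-(1-1/R(z))/(2z^2)<-0.92/(2z^2)$. The tangent at that point gives
\begin{equation}\label{eq:PQ}
\frac{P_k}{Q_k}=\frac{H(z_k)/z_k}{H(z)/z}\,e^{-\epsilon_k/2}>1-\frac{\epsilon_k(X-0.92)}{2X}.
\end{equation}
Hence $J>0$ for $X\le0.92$.

(c) Here $\tau<1$. By \eqref{eq:ek}, $e_k>0$ and $\dot e_k=(1-2r-X_k)e_k$ for some $X_k\in[0,X]$. Also $\dot Q_k=\epsilon_kQ_k$ and $R(x)-R(\tau z_k)\le0.94\epsilon_k$. By \eqref{eq:parts} and \eqref{eq:PQ},
\[
\dot J-\mu J+\frac{\nu A}{\eta(x)}\le\sum_ke_k\{(X_k+j)(Q_k-P_k)-(1-0.94\nu)\epsilon_kQ_k\}\le0 .
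\]
This is the claim, because $\dot J=\ddot A/(2\eta(x))-(1-X)J$.

(d) As $\lambda(u)/u$ increases, $\log2=\Lambda(z)-\Lambda(z_2)\le(z-z_2)\lambda(z)/z$. Hence
\[
\beta_2\ge h(x)\tau(z-z_2)\ge\eta(x)\log2/\lambda(z)=\bb R(z)\log2/R(x),
\]
which gives the first bound. By \eqref{eq:Adot}, the second needs proof only for $s<1/3$, where $\dot A/2\le(1-3s)A/(1-s)\le(1-2s)A$. The Cauchy--Schwarz inequality and $\zeta^2\le z\zeta$ give
\[
A\le\sum_{k\ge2}\beta_k^2\le\frac{sh_0}K\int_0^ze^{(1/2-s)\zeta^2}d\zeta\le\frac{sh_0e^{(1/2-s)z^2}}{K(1/2-s)z}=\frac{\eta(x)^2}{(1/2-s)z^2\lambda(z)} .
\]
Finally $2/(z^2\lambda(z))<0.0405$.

(e) Let $\omega(u)=K\beta_k$ for $u\in[\tau z_k,\tau z_{k-1})$. We have $\dot A/2=\sum\beta_k\dot\beta_k-\bb\eta(x)$. Also $K\Hb(x)>10$ by Lemma~\ref{lem:gauss}(a), and $H(x)>0.814$. Therefore
\begin{equation}\label{eq:mid}
\frac{K\dot A}2+\frac{\lambda(x)}{4(K-1)}=\int_0^x\omega\eta'\,du-\frac{\eta(x)}\kappa\Bigl\{H(x)-\frac1{4K\Hb(x)}\Bigr\}\le\int_0^x(\omega-0.78)\eta'\,du .
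\end{equation}
In the variable $u=\tau\zeta$ the density is $f=\tau e^{(1-s)u^2/(2s)}$. The function $f_\tau(t)$ decreases in $t$, whereas $tf_\tau(t)$ increases, because $\lambda(\zeta)>\zeta^2$. On bin $k\ge2$ this implies
\[
\log2\le\omega/f\le k\log\frac k{k-1}.
\]
Points $u\le1$ belong to bins $k\ge6$, since $K\Hb(z/\sqrt{1.75})>5$. So $\omega\le1.1f$ there.

For $u\ge x_0:=\sqrt{1.75}$ we have $f\ge\sqrt{0.4}\,e^{1.3125}>2$, so the last integrand in \eqref{eq:mid} is negative. We may thus replace $x$ by $x_0$. With $b=(1-2s)/(2s)>0$, the right side of \eqref{eq:mid} is at most
\[
\tau h_0\Bigl\{1.1\int_0^1(1-u^2)e^{bu^2}du-0.69\int_1^{x_0}(u^2-1)e^{bu^2}du\Bigr\}-0.78\,\eta(x_0).
\]
The chord bound $e^{bu^2}\le1+(e^b-1)u^2$ shows that the first integral is at most $(8+2e^b)/15$. The weight $u^2-1$ on $[1,x_0]$ has mass above $0.115$ and gives $u^2$ a mean above $1.48$. By Jensen's inequality the second integral is at least $0.115e^{1.48b}$. The braces are therefore at most
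\[
\max_b\{0.5867+0.1467e^b-0.079e^{1.48b}\}<0.67 .
\]
Since $0.67\sqrt{0.4}<0.424$ and $0.78\,\eta(x_0)/h_0>0.429$, the claim follows.
\end{proof}

\subsubsection{The peak}
\begin{proposition}\label{prop:peak}
If $s\le0.4$ and $\dot V=0$, then $\ddot V<0$.
\end{proposition}
\begin{proof}
At a critical point $\dot A/2=-\kappa\rho\dot\rho$. Whenever Lemma~\ref{lem:rest}(c) applies, it gives
\[
\ddot V/2\le\kappa B-\nu A,\qquad B=\dot\rho^2-\mu\rho\dot\rho-\rho\Theta .
\]
It suffices to choose $\nu$ and $j$ so that $B<\nu A$.

\emph{Case 1: $\rho>0$ and $\dot\rho\ge0$.} Here $\dot A\le0$ and $\dot m>0$. By Lemmas~\ref{lem:rest}(b) and \ref{lem:first}(a), $0.92<X<2.5$. Take $\nu=0.2$ and $j=1.62X/(X-0.92)-X\ge0$, which is admissible. Lemma~\ref{lem:rest}(d) and $R(z)\log2>9.2$ give $\nu A>1.5\bb^2$. Since $2r=2X/(z^2-X)\le0.49X$,
\[
\mu\ge1.2+\frac{1.62X}{X-0.92}-1.49X .
\]
The right side is decreasing, and exceeds $6.3$, $3.1$ and $0$ at $X=1.2$, $1.5$ and $2.5$, respectively. By Lemma~\ref{lem:first}(b,d),
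\begin{equation}\label{eq:Th2}
\Theta\ge\gamma\eta(y)\Delta\{1-0.75(2.75-X)/X\}.
\end{equation}

Suppose $X\le1.5$. If $X\ge1.2$ or $Y\ge2.75$, then $\Theta\ge0$. Otherwise Lemma~\ref{lem:first}(d) and $1.83/R(x)<1.34$ give
\[
\Theta\ge\gamma(1.34m-1.83\dot m)\ge-1.83\gamma\dot\rho\ge-3.5\dot\rho .
\]
In either event $B\le\dot\rho^2-2.8\rho\dot\rho$. The maximum of $(2.5-a)(a/0.92)^{3/4}$, attained at $a=15/14$, is below $1.61$. Hence $\dot m\le1.61m$ by Lemma~\ref{lem:first}(a). As $\dot m\ge\dot\rho+0.59\bb$, we get $\rho\ge0.62\dot\rho-0.64\bb$. Thus
\[
B\le-0.736\dot\rho^2+1.792\dot\rho\bb<1.1\bb^2 .
\]

Suppose $X\ge1.5$. Lemma~\ref{lem:first}(a) gives $\dot m\le m$, so $\rho\ge\dot\rho-0.6\bb$. Together with Lemma~\ref{lem:gauss}(b) it also gives
\[
\frac{\dot m}{\gamma\eta(y)}\le\log\frac{\gamma\eta(y)}{\eta(x)}\le\log\frac{\eta(y)\Lambda(y)}{\eta(x)\Lambda(x)}\le\log\frac yx\le\frac\Delta3 .
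\]
By \eqref{eq:Th2}, $\Theta\ge1.125\dot m\ge1.125\dot\rho$. Thus $B\le-0.125\dot\rho^2+0.675\dot\rho\bb<\bb^2$.

\emph{Parameters for the other cases.} Outside Case~1 we have $\kappa\rho\dot\rho\le\lambda(x)/(4K(K-1))$, either trivially or by Lemma~\ref{lem:first}(c). Lemma~\ref{lem:rest}(e) then forces $X<1.75$. Take $j=0$ and $\nu=5.2\bb^2/A$. By Lemma~\ref{lem:rest}(d) and \eqref{eq:Rz},
\[
\nu R(x)\le\frac{z_*^2}{z^2}\cdot\frac{5.2R(x)^3}{(9.2-R(x))^2}\le\frac{z_*^2}{z^2}(0.1+0.3X)\le0.1+2r .
\]
The middle inequality holds at $X=0$ and $X=1.75$, and in between by convexity in $X$. It gives $\nu\le0.625$ and, with room to spare, admissibility: the first bound also gives $\nu\le5.2\cdot1.851^2/(9.2-1.851)^2<0.34$, and $0.415+0.94\cdot0.34<1$. Moreover $0<\mu\le1.1$. It remains to prove $B<5.2\bb^2$. Note that $\bb<0.0083$.

\emph{Case 2: $\rho\le0$.} Write $m=\theta\bb$ with $0<\theta\le1$. As $m<0.0083$, we have $Y<2$. Hence $y-x\le\bb/h(y)\le ex/99$. This gives $Y/X<1.056$, $Y<1.85$ and $\gamma<1.05$. Moreover $\Delta\eta(y)\le2Ym$, so $\Gamma\eta(y)\le1.6m$ by Lemma~\ref{lem:first}(d). Lemma~\ref{lem:first}(b) now gives
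\[
\Theta\le1.05(3.7+1.7\cdot1.6)m<6.75m .
\]
From \eqref{eq:ell}, $X-1\le\ell_0\le0.85$ and $1-X\le1/R(x)\le1$, we obtain $-(1+0.85\theta)\bb\le\dot\rho\le1.6\theta\bb$. Consequently
\[
B/\bb^2\le(1+0.85\theta)^2+(1.76+6.75)\theta(1-\theta)<4.4 .
\]

\emph{Case 3: $\rho>0>\dot\rho$ and $Y\ge2.75$.} Here $\Delta>1$, and $\rho>0.08$ by Table~\ref{tab}, so $\eta(x)<6.05\rho$. The critical equation and Lemma~\ref{lem:rest}(d) give $\rho|\dot\rho|\le0.041\eta(x)^2$. Hence $|\dot\rho|<\eta(x)/4$ and $|\dot\rho|<1.51\rho$. By Lemma~\ref{lem:first}(b),
\[
\Theta\ge\gamma\eta(y)=\eta(x)/\kappa-|\dot\rho|\ge3|\dot\rho| .
\]
Thus $B\le\rho|\dot\rho|(1.51+1.1-3)<0$.

\emph{Case 4: $\rho>0>\dot\rho$, $Y<2.75$ and $\dot m\ge0$.} Both $|\dot\rho|$ and $\dot m$ are at most $\db\le\bb$. Lemma~\ref{lem:first}(d) gives $\Theta\ge\gamma(1.34\rho-1.41\bb)\ge1.34\rho-2.68\bb$. Thus
\[
B\le\bb^2+3.78\rho\bb-1.34\rho^2<3.7\bb^2 .
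\]

\emph{Case 5: $\rho>0>\dot\rho$, $Y<2.75$ and $\dot m<0$.} Put $U=(X+Y)/2\le2.25$. The weight $h$ has a decreasing density in the variable $u^2$, so $0<\ell<\ell_0\le U-1$. From $\log(Y/X)\ge\Delta/U$ we get $\log(\eta(x)/\eta(y))\le\Delta(U-1)/(2U)$. Since $1/(e^a-1)\ge1/a-1/2$ for $a>0$,
\[
\frac{\Delta\eta(y)}{\ell_0m}\ge\frac{2U}{U-1}-\frac\Delta2\ge\frac{2U}{U-1}+U-2.75\ge3.1 .
\]
The last step uses that the expression decreases on $(1,2.25]$. By \eqref{eq:Theta} and Lemma~\ref{lem:first}(d), $\Theta\ge3.1\ell_1m$, where $\ell_1=\max\{\ell,0.43\}\le1.25$.

The function $X/2+1/R(x)$ increases, by Lemma~\ref{lem:gauss}(c). Hence $\ell+1/R(x)\le0.375+X/2+1/R(x)<1.8$, and
\[
|\dot\rho|=\ell\rho+(\ell+1/R(x))\bb\le\ell_1\rho+1.8\bb .
\]
Substituting these bounds and maximizing over $\rho$,
\[
B\le-\ell_1(2-\ell_1)\rho^2+(1.98+0.5\ell_1)\rho\bb+3.24\bb^2\le\Bigl\{3.24+\frac{(1.98+0.5\ell_1)^2}{4\ell_1(2-\ell_1)}\Bigr\}\bb^2 .
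\]
The convex quadratic $(1.98+0.5a)^2-7.6a(2-a)$ is negative at $a=0.43$ and at $a=1.25$. Therefore $B\le5.14\bb^2$.
\end{proof}

\subsubsection{The valley}
\begin{proposition}\label{prop:valley}
\begin{enumerate}[label=(\alph*)]
\item If $0.4\le s<1$ and $\dot V\ge0$, then $1-s\le0.39/R(z)<0.03$. If moreover $\dot V=0$, then $\ddot V>0$.
\item $\dot V>0$ for $\tau>1$, and also at $\tau=1$ if $\pi_0<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Here $X>2.5$, so $\dot\rho<0$ by Lemma~\ref{lem:first}(a). As $\dot A<0$, the condition $\dot V\ge0$ forces $\rho<0$. By \eqref{eq:Adot}, $\cM(s)\ge\cM(1)$, Lemma~\ref{lem:first}(c) and $\lambda(x)\le\tau\lambda(z)$,
\begin{equation}\label{eq:loc}
1.37\,s(1-s)(3s-1)\le4K\kappa\rho\dot\rho\le\tau/R(z).
\end{equation}
Thus $\tau(1-s)(3s-1)<0.055$. The left side is log-concave in $s$ and exceeds $0.056$ at $s=0.4$ and $s=0.97$. Hence $s>0.97$. Then $1.37\tau(3s-1)>1/0.39$, and \eqref{eq:loc} gives the first claim. By \eqref{eq:Rz} we also have $(1-s)z^2\le0.195$.

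By \eqref{eq:Adot}, $-J$ is a positive constant times
\[
\tau(1-s)(3s-1)e^{sz^2/2}\cdot\Bigl\{\cM+\frac{s(1-s)}{3s-1}|\cM'|\Bigr\}.
\]
The braces decrease in $s$. The logarithmic derivative of the first factor is below $2.1+z^2/2-5z^2<0$. So $\dot J>0$, that is, $\ddot A>(1-X)\dot A$. At a critical point this gives $\ddot V/2>\kappa(\dot\rho^2-\rho\Theta)$. The right side is positive, because $\rho<0$ and, as $Y>2.75$, $\Theta>0$.

(b) For $\tau\ge1$ we have $H(x)\ge\kappa$, so $\rho\le0$. If $\pi_0<1$, then $\rho<0$. In that case $\gamma\le1/(1-\alpha)\le1/\kappa$ and $\eta(y)<\eta(x)$, so $\dot\rho<0$. If $\pi_0=1$ and $\tau>1$, then $T=1$ and again $\dot\rho<0$. Now use \eqref{eq:split}, Lemma~\ref{lem:rest}(b) and $\dot A(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
(i) As $\tau\downarrow0$, $w$ stays bounded, so $T\to0$ and $V\to0$. Also $V>0$ on $(0,1)$, and $\dot V<0$ at $s=0.4$ by Proposition~\ref{prop:valley}. There is therefore a critical point with $s<0.4$. By Proposition~\ref{prop:peak} there is only one.

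By Proposition~\ref{prop:valley}(a), $\dot V$ has at most one zero with $0.4\le s<1$, and it crosses upwards there. If $\pi_0<1$ this zero exists, since $\dot V(1)>0$. If $\pi_0=1$ it cannot exist, since $V$ is continuous and nonnegative with $V(1)=0$. Proposition~\ref{prop:valley}(b) covers $\tau>1$. Finally
\begin{equation}\label{eq:b1}
1-\tau^*\le\frac{1-\tau^{*2}}{1.98}\le\frac{0.197}{R(z)}<0.015 .
\end{equation}

(ii) Assume $\pi_0<1$. From $1/K\le h(z)/z$ we get $\lambda(z)<z^2+1\le2\log K-1$. Thus $1/R(z)\le2(\log K)/K$, and \eqref{eq:b1} gives one of the bounds.

Since $\rho$ is negative and decreasing on $[\tau^*,1]$,
\[
|\rho(\tau^*)|\le|\rho(1)|=t(1)=\frac{\alpha(1-\pi_0)}{1-\alpha\pi_0}.
\]
At $\tau^*$ we also have $\kappa|\dot\rho|\le\eta(x)=\tau\eta(z)e^{(1-s)z^2/2}\le1.103\,\tau\eta(z)$. The first inequality of \eqref{eq:loc} now yields
\begin{equation}\label{eq:b2}
1-\tau^{*2}\le1.74\,\alpha(1-\pi_0)\lambda(z),
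\end{equation}
which gives the other bound.

(iii) At $\tau^*$ we have $(1-s)z^2=O(z^4/K)\to0$. Since $|\cM'|\le z^2\cM$, Lemma~\ref{lem:rest}(a) and \eqref{eq:Adot} give $-\dot A/2\sim(1-s)/K$. Further, $t\sim(1-\pi_0)/K$, $w\sim z$ and $\gamma\to1$, and $f_\tau\to1$ uniformly on $[t,1]$. Hence $-\rho\sim(1-\pi_0)/K$ and $-\dot\rho\sim\pi_0z^2/K$. The critical equation gives $1-s\sim\pi_0(1-\pi_0)z^2/K$, and $z^2\sim2\log K$.
\end{proof}

Theorem~11 of \cite{TT} gives $\tau^*\ge0.98923$ for $K=100$, $\alpha=0.01$ and $\pi_0\in[0.1,0.99]$. The next statement is the only one that uses their computation.

\begin{corollary}\label{cor:100}
For $K=100$ and $\alpha=0.01$, the bound $1-\tau^*<0.011$ holds for every $\pi_0\in(0,1]$.
\end{corollary}
\begin{proof}
For $\pi_0\ge0.99$ use Theorem~\ref{thm:shape}(ii). For $\pi_0\le0.1$ we have $t\ge0.009$, so at $\tau^*$ we get $m\le0.001f_\tau(0.009)<0.00111$. Also $\bb<0.01$ and $\db<0.00084$. Lemma~\ref{lem:first}(c) gives $\rho\dot\rho<9.2\times10^{-5}$, and \eqref{eq:loc} gives $1-\tau^*<0.008$.
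\end{proof}

\subsubsection{Levels far above \texorpdfstring{$1/K$}{1/K}}\label{sec:many}
\begin{proposition}\label{prop:many}
Fix $\alpha\in(0,0.01]$ and $\pi_0\in(0,1)$. There is $c_0>0$ such that $L$ has at least $c_0K$ local minima for all large $K$.
\end{proposition}
\begin{proof}
The function $t(\tau)$ does not depend on $K$. Let $V_\infty=\int_t^1f_\tau^2-T^2$. Then $V_\infty(0+)=0$ and $V_\infty(1)=t(1-t)<0.01$. At $s=1/2$ we have $V_\infty\ge h_0z_*/2-1>0.02$. So $V_\infty$ has a critical point $\tau_0\in(0,1)$.

If $t(\tau)$ is interior to bin $k$, differentiating $V=\sum m_i^2-T^2/K$ gives
\[
K\dot V/2=\dot V_\infty/2+\{Km_k-f_\tau(t)/2\}f_\tau(t)|\dot t|+o(1),
\]
uniformly near $\tau_0$ as $K\to\infty$. While $t(\tau)$ moves down through the bin, $Km_k$ goes from $0$ to $f_\tau(t)+o(1)$. On a small fixed neighbourhood of $\tau_0$, therefore, $\dot V$ passes from negative to positive within every bin traversed. Since $\dot t(\tau_0)<0$, at least $c_0K$ bins are traversed.
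\end{proof}

\subsection{The maximum-drop rule and the false discovery rate}\label{sec:drop}
Because Theorem~\ref{thm:shape} holds on the whole half-line, a crude upper estimate of $\sigma_0$ is enough to set up the search. Fix $q\in(0,1)$, for example $q=0.01$. Let $\hat u_q$ be the $\lceil qN\rceil$th smallest $|u_i|$, and search over
\begin{equation}\label{eq:int}
0<\sigma\le\sigma_U:=2\hat u_q/H^{-1}(q).
\end{equation}

\begin{theorem}\label{thm:drop}
Assume (N), (S), $K\ge100$, $\alpha\le1/K$ and $\pi_0\in(q,1]$, and apply the maximum-drop rule on \eqref{eq:int}.
\begin{enumerate}[label=(\roman*)]
\item $(\hat\sigma_{\max},\hat\sigma)/\sigma_0\to(\tau_{\max},\tau^*)$ in probability.
\item If $\pi_0<1$, BH at $\hat\sigma$ selects all but $o_P(N)$ signal genes, and its FDR converges. The limit is at most $1.003\alpha$, and at most $\alpha$ if $\pi_0\le0.95$.
\end{enumerate}
\end{theorem}
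\begin{proof}
(i) The argument extends those of \cite[Theorems~12 and 14]{TT} to the endpoints $\tau=0$ and $\pi_0=1$. The fraction of all genes with $|u_i|\le a\sigma_0$ tends to $\pi_0H(a)$. Hence $\sigma_U/\sigma_0\to\tau_U=2H^{-1}(q/\pi_0)/H^{-1}(q)\in[2,\infty)$.

For fixed $\tau$, the empirical distribution function of the $P$-values tends to $1-\pi_0+\pi_0F_\tau$, uniformly away from $0$. The right side of \eqref{eq:BH} is above the diagonal on $(0,t(\tau))$ and below it on $(t(\tau),1]$. So the BH threshold, which is $\alpha$ times the selected fraction, tends to $t(\tau)$. The unselected fraction thus tends to $\pi_0T(\tau)$. For $k\ge1$, the fraction with $P_i>k/K$ tends to $\pi_0H(\tau z_k)$.

All these fractions are nondecreasing in $\tau$, and their limits are continuous and vanish at $0$. The convergence is therefore uniform on $(0,\tau_U+1]$. Taking differences shows that $L_N(\tau\sigma_0)\to L(\tau)$ uniformly there.

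Set $L(0)=0$. By Theorem~\ref{thm:shape}, the continuous function $L(\tau')-L(\tau'')$ on the triangle $0\le\tau'\le\tau''\le\tau_U+1$ has the unique maximizer $(\tau_{\max},\tau^*)$. This pair lies in the search region with probability tending to one, which proves (i).

(ii) With probability tending to one the threshold at $\hat\sigma$ exceeds $\alpha(1-\pi_0)/2$, so (S) gives the first claim. The false discovery proportion then tends to $p=\alpha\pi_0\Hb(y)/t$, evaluated at $\tau^*$. By boundedness, so does its expectation.

Put $\pi_1=1-\pi_0$. Lemma~\ref{lem:gauss}(b) gives $\Lambda(y)\ge s\Lambda(w)$, that is, $\Hb(y)\le t^s$. Also $t\ge\alpha\pi_1$. Since $\eta$ and $\eta\Lambda$ decrease beyond $z_*$,
\[
\alpha\lambda(z)\le\eta(z)<0.0745,\qquad \alpha\lambda(z)\log(1/\alpha)\le\eta(z)\Lambda(z)<0.344 .
\]
With \eqref{eq:b2} we obtain
\[
\log\frac p\alpha\le-\pi_1+(1-s)\log\frac1{\alpha\pi_1}\le\pi_1\Bigl(0.13\log\frac1{\pi_1}-0.4\Bigr).
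\]
The right side is negative for $\pi_1\ge0.05$, and its maximum is $0.13e^{-1-0.4/0.13}<0.0023$.
\end{proof}

\subsection{The sampling fluctuation}\label{sec:cube}
A rate of convergence requires quantitative forms of (N) and (S).
\begin{itemize}
\item[(N$'$)] The representation \eqref{eq:rep} holds with i.i.d.\ standard normal $g_i$, a deterministic $\hat a$ of norm at most $1$, and $\Psi=O_P(N^{1/6-\epsilon})$ for some $\epsilon\in(0,1/6)$.
\item[(S$'$)] For each $c>0$, the number of signal genes with $|u_i|\le c\tilde\sigma_0$ is $o_P(N^{1/3})$.
\end{itemize}
In the setting of Theorem~\ref{thm:model}(ii), (N$'$) holds whenever $M/N+\bar\varepsilon_{\rm con}^2=O_P(N^{-2/3-2\epsilon})$. Indeed, let $Z_0$ be the background rows of $Z$. All singular values of the Gaussian matrix $\Pi Z_0$ are $\sqrt{dn_0}\,(1+O_P(\sqrt{M/N}))$, and $\|\hat a^\top Z_0\|=O_P(\sqrt{dM})$. Hence $\chi=O_P(N^{-1/3-\epsilon})$ and $\tilde\sigma_0/\sigma_0=1+o_P(N^{-1/3})$. In that case $\sigma_0$ may replace $\tilde\sigma_0$ below.

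Let $\mathbb C$ be the almost surely unique minimizer of $a^2+\mathbb B(a)$, where $\mathbb B$ is a standard two-sided Brownian motion. Its law is Chernoff's distribution \cite{KP}.

\begin{theorem}\label{thm:cube}
Assume (N$'$), (S$'$), $K\ge100$, $\alpha\le1/K$ and $\pi_0\in(q,1)$. Let $\tau_N^*$ be the valley for the background fraction $n_0/N$. The estimator of Theorem~\ref{thm:drop} satisfies
\[
n_0^{1/3}\log\frac{\hat\sigma}{\tau_N^*\tilde\sigma_0}\ \xrightarrow{d}\ \Bigl(\frac{4\varsigma}{\ddot V(\tau^*)}\Bigr)^{2/3}\mathbb C,
\]
where, with all quantities evaluated at $\tau^*$,
\[
\varsigma^2=\kappa^2\rho^2\gamma^3\eta(y)+\sum_{k=1}^{K-1}(m_k-m_{k+1})^2\eta(\tau z_k)>0 .
\]
\end{theorem}
The limiting histogram is not exactly flat even at $\tau^*$. The jumps of the counts therefore enter the squared objective linearly. Hong and Li \cite{HL} identified this mechanism for misspecified moment estimators, building on \cite{KP}. Here the random BH threshold contributes the additional first term of $\varsigma^2$.

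\begin{proof}
Deterministic quantities are computed with $\pi=n_0/N$ in place of $\pi_0$. They converge, with their derivatives, near $\tau^*$. Put $\tau=\sigma/\tilde\sigma_0$. All estimates below are uniform on a small neighbourhood of $\tau^*$. By Theorem~\ref{thm:drop}, with probability tending to one $\hat\tau=\hat\sigma/\tilde\sigma_0$ lies in that neighbourhood and minimizes $L_N$ on it. Let $\mathbb Z$ be the empirical distribution function of the $|g_i|$, minus $H$.

\emph{Step 1: removing the shifts.} For fixed $a$ and $|\psi|\le N^{1/6-\epsilon/2}$, the sum
\[
\sum_{i\in\I_0}\bigl(\mathbf 1\{|g_i+\psi\hat a_i|\le a\}-\mathbf 1\{|g_i|\le a\}\bigr)
\]
has mean $O(\psi^2)=o(N^{1/3})$ and variance $O(\sqrt N|\psi|)=O(N^{2/3-\epsilon/2})$. By Bernstein's inequality and a union bound, it is $o_P(N^{1/3})$ uniformly on a grid of mesh $1/N$ in $(a,\psi)$, for bounded $a$. Rounding $\psi$ to the grid moves each score by at most $1/N$, and intervals of length $4/N$ contain uniformly $O_P(\log N)$ of the $|g_i|$. So the bound holds off the grid as well.

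With (S$'$), the number of all genes with $|u_i|<a\tilde\sigma_0$, divided by $n_0$, is thus $H(a)+\mathbb Z(a)+o_P(N^{-2/3})$. The same grid argument shows that the increments of $\mathbb Z$ over intervals of length $O(N^{-1/2})$ are uniformly $o_P(N^{-2/3})$.

\emph{Step 2: the BH threshold.} Let $\hat T$ be the number of unselected genes divided by $n_0$. These are exactly the genes with $|u_i|/\tilde\sigma_0<\hat y:=\tau\Hb^{-1}(\alpha(1-\pi\hat T))$. By Step~1,
\[
\hat T-H(\hat y)=\mathbb Z(\hat y)+o_P(N^{-2/3}).
\]
As a function of $\hat T$, the left side vanishes at $T$ and has derivative $1/\gamma$ there. We know that $\hat T-T\to0$, and $\sup|\mathbb Z|=O_P(N^{-1/2})$. Hence $\hat T-T$ and $\hat y-y$ are $O_P(N^{-1/2})$, and
\[
\hat T=T+\gamma\mathbb Z(y)+o_P(N^{-2/3}).
\]

\emph{Step 3: the objective.} Let $V_N=K(L_N/\pi)^2$. Expanding the squares and summing by parts gives
\begin{equation}\label{eq:exp}
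V_N=V+2\Bigl\{\kappa\rho\gamma\,\mathbb Z(y)-\sum_{k=1}^{K-1}(m_k-m_{k+1})\mathbb Z(\tau z_k)\Bigr\}+o_P(N^{-2/3}).
\end{equation}
Since $\ddot V(\tau^*)>0$, this first yields $\hat\tau-\tau_N^*=O_P(N^{-1/4})$. At that distance the coefficients of $\mathbb Z$ in \eqref{eq:exp} may be frozen at $\tau_N^*$, at a cost $O_P(N^{-3/4})$. The expected oscillation of the frozen braces over $|\tau-\tau^*_N|\le a$ is $O(\sqrt{a/N})$, while $V$ grows quadratically. The rate theorem \cite[Theorem~3.2.5]{VW} bounds the error by the solution of $a^2=\sqrt{a/N}$. So $\hat\tau-\tau_N^*=O_P(N^{-1/3})$.

\emph{Step 4: the limit.} Put $\tau=\tau_N^*\exp(an_0^{-1/3})$. The points $y,\tau z_1,\dots,\tau z_{K-1}$ have distinct limits. The increments of $n_0^{2/3}\mathbb Z$ at these points therefore converge, locally uniformly in $a$, to independent two-sided Brownian motions. Their variance rates are $\gamma\eta(y)$ and $\eta(\tau^*z_k)$. By \eqref{eq:exp},
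\[
n_0^{2/3}\{V_N(\tau)-V_N(\tau_N^*)\}\ \xrightarrow{d}\ \tfrac12\ddot V(\tau^*)a^2+2\varsigma\,\mathbb B(a).
\]
Here $\varsigma>0$, because $\rho(\tau^*)<0$. The minimizers are tight by Step~3, and the limit process is continuous with a unique minimizer. So the minimizers converge in law \cite[Theorem~3.2.2]{VW}. Brownian scaling gives the constant.
\end{proof}

\section{Discussion}
The shape found in \cite{TT} does not depend on the particular choice $(K,\alpha)=(100,0.01)$. For $K\ge100$ it holds whenever $\alpha\le1/K$, so that the selected genes are confined to the first bin. The inequality $\gamma\le\Lambda(y)/\Lambda(x)$ is what makes a uniform proof possible: it limits the speed of the BH threshold by an expression containing neither $\alpha$ nor $\pi_0$. Proposition~\ref{prop:many} shows that refining the histogram at a fixed level eventually destroys the shape.

Theorem~\ref{thm:cube} does not contradict the simulations in \cite{TT}. The constant $\varsigma$ is small when the limiting histogram is nearly flat, so terms of lower asymptotic order can dominate at moderate $N$. It does show that error bars proportional to $N^{-1/2}$ are eventually too short.

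Several cases remain open. The constants in our proof need $K\ge100$, and we do not determine how far above $1/K$ the level may go. The analytic bias bound at $K=100$ is $1.5\%$; the figure $1.1\%$ in Corollary~\ref{cor:100} still relies on \cite{TT} for $\pi_0\in[0.1,0.99]$. The FDR bound and the limit law exclude $\pi_0=1$. Theorem~\ref{thm:model}(i) is uninformative when $M$ is comparable to $N$, where the result of \cite{TT} is still needed for non-Gaussian noise. As in \cite{TT}, signals that overlap the background are not covered.

\section{Conclusions}
With at least $100$ bins and a BH level of at most one bin width, the limiting flattening objective has exactly one peak and one valley, for every positive background fraction. For normal background scores and separated signals, the valley can be found from the data. When signal genes form a positive fraction, the resulting gene list has limiting FDR at most $1.003\alpha$, and under (N$'$) and (S$'$) the estimate fluctuates at the rate $N^{-1/3}$.

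\section*{List of abbreviations}
BH: Benjamini--Hochberg; FDR: false discovery rate; TD-based UFE: tensor-decomposition-based unsupervised feature extraction.

\begin{thebibliography}{99}
\bibitem{Taguchi2024} Taguchi Y-h. Unsupervised feature extraction applied to bioinformatics: a PCA based and TD based approach. 2nd ed. Cham: Springer; 2024.
\bibitem{BH} Benjamini Y, Hochberg Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. J R Stat Soc B. 1995;57:289--300.
\bibitem{TT22} Taguchi Y-h, Turki T. Adapted tensor decomposition and PCA based unsupervised feature extraction select more biologically reasonable differentially expressed genes than conventional methods. Sci Rep. 2022;12:17438.
\bibitem{TT} Taguchi Y-h, Turki T. Why flattening the $P$-value histogram works: a theory of the standard-deviation optimization in tensor-decomposition-based unsupervised feature extraction. arXiv:2611.29201; 2026.
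\bibitem{Efron} Efron B. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. J Am Stat Assoc. 2004;99:96--104.
\bibitem{JinCai} Jin J, Cai TT. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. J Am Stat Assoc. 2007;102:495--506.
\bibitem{KG} Kotekal S, Gao C. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350; 2024.
\bibitem{RV} Roquain E, Verzelen N. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? arXiv:1912.03109; 2019.
\bibitem{FYZ} Fan J, Yan Y, Zheng Y. When can weak latent factors be statistically inferred? arXiv:2407.03616; 2024.
\bibitem{CK} Chen S, Kunisky D. Universal entrywise eigenvector fluctuations in delocalized spiked matrix models and asymptotics of rounded spectral algorithms. arXiv:2512.11785; 2025.
\bibitem{GW} Genovese C, Wasserman L. Operating characteristics and extensions of the false discovery rate procedure. J R Stat Soc B. 2002;64:499--517.
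\bibitem{BKN} Bickel PJ, Kur G, Nadler B. Projection pursuit in high dimensions. Proc Natl Acad Sci USA. 2018;115:9151--6.
\bibitem{VW} van der Vaart AW, Wellner JA. Weak convergence and empirical processes. New York: Springer; 1996.
\bibitem{KP} Kim J, Pollard D. Cube root asymptotics. Ann Stat. 1990;18:191--219.
\bibitem{HL} Hong H, Li J. Rate-adaptive bootstrap for possibly misspecified GMM. Econometric Theory; published online 2023.
\end{thebibliography}
\end{document}
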